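\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ss}{\mathcal S}
\newcommand{\As}{\mathcal A}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\bigot}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}

\title{Smoothing by Maximization: Polynomial-Horizon Sample Complexity for Reinforcement Learning in Continuous-Space MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to a generative model are needed to find an $\eps$-optimal policy in a Markov decision process (MDP) with a $d$-dimensional continuous state-action space and Bellman operators that are smooth of order $\nu$. Maran, Metelli, Papini and Restelli obtained the optimal rate $\eps^{-2-d/(\nu+1)}$, multiplied by a factor exponential in the horizon $H$. Under the same assumption, we show that the sample complexity is polynomial in $H$ and $1/\eps$ if and only if $\nu\ge2$. The reason is that the maximum over actions creates kinks, and a transition kernel that satisfies the assumption must smooth them out. When $\nu\ge2$ and either the state has at most three coordinates or $\nu\ge d^2$, our algorithm uses $\bigot\big(H(H^2/\eps)^{2+d/(\nu+1)}\big)$ samples. Up to logarithms, this is within a factor $H$ of a new lower bound, and the gap closes for scalar states and small $\eps$. In high dimension our exponent of $1/\eps$ is larger, and we prove that some increase is necessary for a polynomial dependence on $H$.
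\end{abstract}

\section{Introduction}

In \emph{reinforcement learning} (RL), an agent must find a good policy for an unknown Markov decision process (MDP) from sampled transitions. The \emph{sample complexity} is the number of transitions it needs to be $\eps$-optimal with probability $1-\delta$. For \emph{tabular} MDPs with a generative model, this number is polynomial in $1/\eps$, in the numbers of states and actions, and in the horizon $H$ \cite{azar}. Continuous spaces require a regularity assumption, and the dependence on $H$ varies greatly with the assumption chosen.

In \emph{Lipschitz MDPs}, discretizing a state-action space of dimension $d$ gives the rate $\eps^{-2-d}$ \cite{song,sinclair}, but the Lipschitz constant of the optimal value function can be exponential in $H$. \emph{Weakly $\nu$-smooth MDPs} \cite{noregret} extend this model to higher orders by asking only that the Bellman optimality operator be bounded on $\mathcal C^{\nu,1}$. The closest work to ours is that of Maran et al.\ \cite{source}. Their Theorem 4 gives, for the periodic version of this class, the sample complexity
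\begin{equation}\label{eq:old}
\bigot\big(K(H,d)\,\eps^{-2-d/(\nu+1)}\big),\qquad K(H,d)\text{ exponential in }H.
\end{equation}
The exponent of $\eps$ is optimal \cite{wang}. They also prove an exponential lower bound for Lipschitz MDPs, which belong to the class $\nu=0$.

Because of this lower bound, later work has treated weak smoothness as too general for long horizons and has assumed more. \emph{Mildly smooth MDPs} \cite{local} require the Bellman operator to map every \emph{bounded} function to a smooth one. For \emph{Sobolev kernel MDPs}, Hu and Simchi-Levi \cite{hu} obtain the minimax regret with a prefactor polynomial in $H$, assuming transition densities that are smooth in the state and action. Qi \cite{qi} derives smoothing of the Bellman operator from diffusive dynamics. We know of no bound that is subexponential in $H$ under weak smoothness alone, for any $\nu$.

\paragraph{Our Contribution.} We keep the assumption of \cite{source} and determine for which $\nu$ the exponential factor in \eqref{eq:old} can be removed. Let $d_S$ be the dimension of the state.
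\begin{itemize}
\item For every $\nu\ge2$ and in every dimension, the sample complexity is polynomial in $H$ and $1/\eps$ (Theorem \ref{thm:main}). For $\nu\le1$ it is exponential in $H$ (Theorem \ref{thm:exp}).
\item If $\nu\ge2$ and either $d_S\le3$ or $\nu+1\ge d(d_S+2)/4$, then \eqref{eq:old} holds with $K(H,d)$ of order $H^{5+2d/(\nu+1)}$. No algorithm does better than $H^{4+2d/(\nu+1)}$ (Theorem \ref{thm:poly}), and we attain this order when $d_S=1$ and $\eps$ is small.
\item For $\nu\ge3$ and large $d_S$, no algorithm achieves \eqref{eq:old} with $K(H,d)$ polynomial in $H$ (Theorem \ref{thm:cone}). Some restriction on the dimension is therefore needed in the previous item.
\end{itemize}

\begin{rem}
We count only queries to the generative model. As in \cite{source}, constants may be exponential in $d$. In high dimension our upper and lower bounds on the exponent of $1/\eps$ do not match in general; Section \ref{sec:tight} describes the gap.
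\end{rem}

\section{Preliminaries}

The MDP has states $\Ss=[-1,1]^{d_S}$, actions $\As=[-1,1]^{d_A}$, horizon $H$, transition kernels $p_h$ and deterministic rewards $R_h(s,a)\in[0,1]$. Here $d_S,d_A\ge1$. We write $\Zs=\Ss\times\As$, $d=d_S+d_A$ and $\beta:=\nu+1$, where $\nu\ge0$ is an integer. The notation $x\lesssim y$ and the constants $c,c_0,c_1,\dots$ depend only on $d_S,d_A,\nu$.

\paragraph{Value functions and Bellman operator.} It helps to separate the two operations in the Bellman optimality operator:
\[
Mf(s):=\max_{a\in\As}f(s,a),\qquad P_hu(z):=\E_{s'\sim p_h(\cdot|z)}[u(s')],\qquad \T_hf:=R_h+P_hMf .
\]
The optimal value functions are given by $Q^*_{H+1}=0$, $Q_h^*=\T_hQ^*_{h+1}$ and $V^*_h=MQ^*_h$. The expected return of a Markov, possibly randomized, policy $\pi$ started at $s$ is $V_1^\pi(s)$.

\paragraph{Agent's goal.} A query $(h,z)$ to the generative model returns $R_h(z)$ and an independent draw from $p_h(\cdot|z)$. The agent must output a policy $\widehat\pi$ that is \emph{$\eps$-optimal}, meaning $\|V_1^*-V_1^{\widehat\pi}\|_\infty\le\eps$.

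\paragraph{Smoothness of real functions.} Periodic means $2$-periodic in each coordinate, and we identify a periodic function with its restriction to the cube. For an integer $k\ge1$, the space $\mathcal C_p^{k-1,1}$ consists of the periodic functions with Lipschitz derivatives up to order $k-1$. Its norm is
\[
\|f\|_{(k)}:=\max_{|\alpha|\le k}\|D^\alpha f\|_{L^\infty}.
\]
Its closed balls are compact in the uniform norm. A \emph{bump} on a cube is a rescaled copy of a fixed $C^\infty$ function that takes values in $[0,1]$, equals $1$ at the center and vanishes near the boundary.

\paragraph{Smoothness in MDPs.} Our only hypothesis is Assumption 1 of \cite{source}.

\begin{ass}[$\nu$-smooth MDP]\label{ass}
There is a constant $C\ge1$ such that, for all $h$ and all $f\in\mathcal C_p^{\nu,1}(\Zs)$, we have $\T_hf\in\mathcal C_p^{\nu,1}(\Zs)$ and $\|\T_hf\|_{(\beta)}\le C(\|f\|_{(\beta)}+1)$.
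\end{ass}

The agent knows $\nu$ and $C$. Applying the assumption first to $0$, and then to $tf$ with $t\to+\infty$, gives
\begin{equation}\label{eq:hom}
\|R_h\|_{(\beta)}\le C,\qquad \|P_hMf\|_{(\beta)}\le C\|f\|_{(\beta)} .
\end{equation}
Conversely, \eqref{eq:hom} implies the assumption.

\section{Trigonometric representation}

Like \cite{source}, we represent $Q$-functions by trigonometric polynomials and use the de la Vall\'ee Poussin kernel. We measure regularity by the quality of this representation.

\begin{defin}
Let $\mathbb T_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. For a periodic function $f$ and $\sigma>0$, set
\[
E_N(f):=\inf_{t\in\mathbb T_N}\|f-t\|_\infty,\qquad [f]_\sigma:=\max\Big\{\|f\|_\infty,\ \sup_{N\ge1}N^\sigma E_N(f)\Big\}.
\]
\end{defin}

The norm $[\cdot]_\sigma$ plays the role of a H\"older norm of order $\sigma$. Let $F_N(y)=\sum_{|j|<N}(1-|j|/N)e^{i\pi jy}$ be the Fej\'er kernel, and let $D_N=2F_{2N}-F_N$. For a function $g$ on the grid $G_N=\{-1+2j/(3N):0\le j<3N\}^d$, define
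\[
I_Ng(z):=\sum_{x\in G_N}w_x(z)g(x),\qquad w_x(z):=(3N)^{-d}\prod_{i=1}^dD_N(z_i-x_i).
\]
The following standard properties are proved in Appendix \ref{app:harm}.

\begin{prop}\label{prop:I}
We have $I_Ng\in\mathbb T_{2N}$, and $\|g-I_Ng\|_\infty\le(1+3^d)E_N(g)$ for periodic $g$. With $\operatorname{dist}$ denoting distance on the torus,
\[
\sum_x|w_x(z)|\le3^d,\qquad \sum_x|w_x(z)|\operatorname{dist}(x,z)\le d\,3^dN^{-1/2}.
\]
\end{prop}

\subsection{Our Approach: Foundations}

Iterating Assumption \ref{ass} bounds $\|Q_1^*\|_{(\beta)}$ only by a quantity of order $C^H$. To avoid this growth we need a set of regular functions, of moderate size, that $\T_h$ does not leave. The assumption appears not to provide one, since it has the same norm on both sides.

It does, however, constrain $P_h$ on functions that are not smooth. For a smooth function $g$ of the state, the function $f(s,a)=g(s)\cos^2(\pi a_1/2)$ is smooth, while $Mf=\max\{g,0\}$ has a kink. By \eqref{eq:hom}, $P_h$ must map this kink to a function with $\beta$ bounded derivatives. Since $P_h$ is linear, it must do the same for superpositions of kinks. When $d_S=1$, every function with an integrable second derivative is such a superposition. Thus $P_h$ turns two derivatives into $\beta$, which is a gain exactly when $\nu\ge2$.

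In higher dimension, we use the continuum of actions to store many paraboloids in one smooth function, so that $M$ returns their upper envelope. This yields a gain for the same values of $\nu$.

\subsection{Smoothing by Maximization}\label{sec:smooth}

Let $\nu\ge2$, and define
\begin{equation}\label{eq:exponents}
(\sigma,\gamma):=
\begin{cases}
\big(\tfrac52,\ 0\big)&d_S=1,\\[3pt]
\Big(1+\dfrac{d_A}{d},\ \min\Big\{\dfrac{\nu d_S}{d_S+2d_A},\,1+\dfrac{d_S}{2}\Big\}\Big)&d_S\ge2,
\end{cases}
\qquad \theta:=\frac{\sigma(1+\gamma)}{\beta}.
\end{equation}
Then $\theta<1$. This is clear for $d_S=1$. Otherwise $\sigma(1+\gamma)\le(\beta d_S+2d_A)/d$, which is less than $\beta$ because $\beta>2$.

\begin{thm}\label{thm:smooth}
Let $\nu\ge2$. For every periodic $f$ with $[f]_\sigma<\infty$ and every $A\in(0,1]$, there is a continuous function $U_A[f]$ on $\Ss$, constructed from $f$ and $A$ alone, such that in every $\nu$-smooth MDP and at every stage,
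\[
\|Mf-U_A[f]\|_\infty\lesssim A\,[f]_\sigma,\qquad \|P_hU_A[f]\|_{(\beta)}\lesssim CA^{-\gamma}[f]_\sigma .
\]
\end{thm}

The proof, in Appendix \ref{app:smooth}, draws on three classical ideas. They are Rockafellar's observation that semiconvex functions are locally maxima of $C^\infty$ families \cite{rock}, the net argument of Dudley and of Bronshtein and Ivanov for approximating convex bodies \cite{dudley74,bron}, and Breiman's representation by hinge functions \cite{breiman}. The new step is to combine them with Assumption \ref{ass}. The result is a \emph{sublinear} bound on the Bellman operator, which prevents exponential growth.

\begin{cor}\label{cor:inv}
In a $\nu$-smooth MDP with $\nu\ge2$,
\begin{equation}\label{eq:sub}
[P_hMf]_\sigma\lesssim\|f\|_\infty^{1-\theta}\big(C[f]_\sigma\big)^\theta .
\end{equation}
Let $B:=c_0\,C^{4/(1-\theta)}H$, where $c_0\ge4$ is any sufficiently large constant. If $\|f\|_\infty\le2H$ and $[f]_\sigma\le B$, then $[\T_hf]_\sigma\le B/2$. In particular, every $Q_h^*$ has Lipschitz constant $\lesssim B$, which is linear in $H$.
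\end{cor}

\section{Algorithms}

Theorem \ref{thm:smooth} gives a trade-off. A more accurate surrogate $U_A$ for the next value function has a rougher backup $P_hU_A$, which must be estimated on a finer grid. Using a single surrogate would spoil the rate in $\eps$ whenever $\gamma>0$. Algorithm \ref{alg} instead writes the surrogate as a telescoping sum over $A=2^{-k}$. The terms that need fine grids are small, so they need few samples per grid point. This is the multilevel Monte Carlo principle of Heinrich \cite{heinrich} and Giles \cite{giles}; see \cite{meunier} for a different use of it in regularized MDPs.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Multilevel value iteration}\label{alg}
\KwData{Integers $0\le k_0\le K$ and $\iota\ge1$.}
\KwResult{Policy $\widehat\pi$.}
Set $N_k=\lceil(C2^{K+k\gamma})^{1/\beta}\rceil$ and $m_k=\iota\,4^{K-k}$ for $k_0\le k\le K$, and $\widehat Q_{H+1}=0$\;
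\For{$h=H,\dots,1$}{
 Build $U_k=U_{2^{-k}}[\widehat Q_{h+1}]$ for $k_0\le k\le K$\;
 Set $W_{k_0}=U_{k_0}$, and $W_k=U_k-U_{k-1}$ for $k>k_0$\;
 \For{$k=k_0,\dots,K$ and $x\in G_{N_k}$}{
  Query $(h,x)$ $m_k$ times; let $y_k(x)$ be the average of $W_k$ over the next states\;
 }
 Set $\widehat Q_h=I_{N_{k_0}}R_h+\sum_{k=k_0}^KI_{N_k}y_k$\;
}
Return $\widehat\pi_h(s)\in\arg\max_a\widehat Q_h(s,a)$\;
\end{algorithm}

The locations of the queries do not depend on the observations, so all samples can be collected in advance.

\subsection{Theoretical Guarantees}

Let $\kappa:=\gamma d/\beta$. The notation $\bigot$ hides a polynomial in $C$ and in the logarithms of $H$, $1/\eps$ and $1/\delta$, with degree and coefficients depending only on $d_S,d_A,\nu$.

\begin{thm}\label{thm:main}
Let $\nu\ge2$ and $\eps,\delta\in(0,1)$. With the parameters of Appendix \ref{app:main}, on every $\nu$-smooth MDP, Algorithm \ref{alg} returns an $\eps$-optimal policy with probability at least $1-\delta$, using
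\[
n=\bigot\bigg(H\Big(\frac{H^2}{\eps}\Big)^{\max\{2,\kappa\}+\frac{d}{\nu+1}}\bigg)
\]
queries in total. If $\kappa\le2$ and $\eps\le H^{-1/\omega}$, where $\omega:=\frac12\min\{1/\beta,1-\theta\}$, the leading factor $H$ improves to $H^{\kappa/2}$.
\end{thm}

The exponent of $1/\eps$ is always below the Lipschitz exponent $2+d$, since $\kappa+d/\beta=d\theta/\sigma<d$. It equals the optimal exponent of \eqref{eq:old} when $\kappa\le2$. By \eqref{eq:exponents}, this holds in both of the following cases.
\begin{itemize}
\item \emph{$\nu+1\ge d(d_S+2)/4$.} Use $\gamma\le1+d_S/2$.
\item \emph{$d_S\le3$, for every $d_A$ and every $\nu\ge2$.} The bound $\kappa\le\frac{\nu}{\nu+1}\cdot\frac{d_Sd}{d_S+2d_A}$ settles $d_S\le2$. It also settles $d_S=3$ when $d_A\ge3$ or $\nu\le5$. In the remaining cases $d\le5$ and $\beta\ge7$, so $\kappa\le\frac52\cdot\frac57<2$.
\end{itemize}

\subsection{Tightness of the result and comparison with earlier work}\label{sec:tight}

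Let $n^*$ be the least number of queries, possibly adaptive, with which some algorithm returns an $\eps$-optimal policy with probability at least $3/4$ on every MDP satisfying Assumption \ref{ass}. In the next three theorems, $H\ge4$, $C\ge C_0$ and $\eps\le\eps_0$, where $C_0\ge80$ and $\eps_0>0$ depend only on $d_S,d_A,\nu$. The proofs are in Appendix \ref{app:tight}.

\begin{thm}\label{thm:poly}
For every $\nu$, we have $n^*\gtrsim(H^2/\eps)^{2+d/(\nu+1)}$.
\end{thm}

For fixed $C$ and $\kappa\le2$, Theorem \ref{thm:main} is therefore optimal up to logarithms and a factor $H$. For small $\eps$ the factor is $H^{\kappa/2}$, and $\kappa\to0$ as $\nu\to\infty$. When $d_S=1$ we have $\kappa=0$, so for $\nu\ge2$ and small $\eps$,
\[
n^*=\widetilde\Theta\big((H^2/\eps)^{2+d/(\nu+1)}\big).
\]

The condition $\nu\ge2$ is necessary. For $\nu=0$ this is the lower bound of \cite{noregret,source}. Their deterministic construction is not $1$-smooth, so we use a different one.

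\begin{thm}\label{thm:exp}
For $\nu\in\{0,1\}$, we have $n^*\gtrsim(C/40)^{d(H-2)/(\nu+1)}\eps^{-2-d/(\nu+1)}$.
\end{thm}

The base of the exponential is correct up to the constant $40$, as a routine variant of fitted value iteration shows.

\begin{prop}\label{prop:basic}
For every $\nu$, $\mathrm{poly}(H)\,C^{dH/(\nu+1)}\,\bigot(\eps^{-2-d/(\nu+1)})$ queries suffice to find an $\eps$-optimal policy with probability $1-\delta$.
\end{prop}

\paragraph{High-dimensional states.} When $\kappa>2$, Theorem \ref{thm:main} has a larger exponent of $1/\eps$ than Proposition \ref{prop:basic}, and one can run whichever method is cheaper. In general, no algorithm has the advantages of both.

\begin{thm}\label{thm:cone}
If $d_S>\max\{d_A,2\nu+3\}$ and $H\ge\log_2(1/\eps)$, then $n^*\gtrsim\eps^{-d/3}$.
\end{thm}

Taking $H=\lceil\log_2(1/\eps)\rceil$ rules out a bound $\mathrm{poly}(H)\,\bigot(\eps^{-2-d/(\nu+1)})$ if, in addition, $d/3>2+d/(\nu+1)$. An example is $\nu=5$, $d_S=14$, $d_A=1$. Our upper exponent $\kappa+d/\beta$ is less than three times $d/3$. For $d_A=d_S-1$ and $d_S>2\nu+3$, the ratio tends to one as $\nu\to\infty$. We do not know the exact exponent when $\kappa>2$.

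\paragraph{Stronger smoothness assumptions.} Theorem \ref{thm:main} does not follow from bounds for mildly smooth or kernel MDPs. Consider a transition that chooses between two states at distance $\rho$, with a probability whose derivatives up to order $\beta$ reach size $1/\rho$. Assumption \ref{ass} holds with a constant independent of $\rho$, while the norm of $P_h$ from $L^\infty$ to $\mathcal C^{\nu,1}$ is of order $1/\rho$.

\section{Conclusions and future works}

For $\nu$-smooth MDPs, exponential dependence on the horizon is unavoidable only for $\nu=0$ and $\nu=1$. From $\nu=2$ on, boundedness of the Bellman operator forces the transitions to be smoothing, and multilevel value iteration turns this into a polynomial sample complexity.

\paragraph{Future work.} The main open question is the best exponent of $1/\eps$ compatible with a polynomial dependence on $H$ when $\kappa>2$. Corollary \ref{cor:inv} does not involve the sampling model, so it may also be useful online and offline. Our construction for general dimension relies on a continuum of actions, and we have not treated finite action sets.

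\appendix

\section{Harmonic Analysis}\label{app:harm}

We use two classical inequalities \cite{timan}. \emph{Jackson's inequality} states that $E_N(f)\lesssim N^{-k}\|f\|_{(k)}$ for $1\le k\le\beta$. \emph{Bernstein's inequality for polynomials} states that $\|\partial_it\|_\infty\le\pi N\|t\|_\infty$ for $t\in\mathbb T_N$.

The Fourier coefficients of $D_N$ lie in $[0,1]$. They equal $1$ for $|j|\le N$ and vanish for $|j|\ge2N$. Moreover,
\begin{equation}\label{eq:fejer}
0\le F_N(y)=\frac{\sin^2(N\pi y/2)}{N\sin^2(\pi y/2)}\le\frac1{Ny^2}\qquad(0<|y|\le1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:I}]
First let $d=1$. The average of $e^{i\pi jx}$ over $G_N$ is zero for $0<|j|<3N$. Hence $I_Nt=t$ for $t\in\mathbb T_N$. For the same reason, $F_N(z-\cdot)$ and $F_{2N}(z-\cdot)$ have grid average $1$, so $\sum_x|w_x(z)|\le3$. By \eqref{eq:fejer} and Cauchy--Schwarz, the grid average of either kernel times $\operatorname{dist}(\cdot,z)$ is at most $N^{-1/2}$. Thus $\sum_x|w_x(z)|\operatorname{dist}(x,z)\le3N^{-1/2}$.

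For general $d$, take products and bound the distance by the sum of the coordinate distances. The approximation bound follows from $g-I_Ng=(g-t)-I_N(g-t)$, valid for all $t\in\mathbb T_N$.
\end{proof}

\begin{lem}\label{lem:inverse}
Let $\sigma$ be as in \eqref{eq:exponents}, let $[f]_\sigma\le1$, and set $t_j=I_{2^j}f$ for $j\ge0$. Then
\[
\|f-t_j\|_\infty\lesssim2^{-j\sigma},\qquad\|t_j\|_{(1)}\lesssim1,\qquad\|t_j\|_{(2)}\lesssim2^{j\max\{2-\sigma,0\}} .
\]
Consequently $\|f\|_{(1)}\lesssim1$. If $d_S=1$, also $\|f\|_{(2)}\lesssim1$.
\end{lem}
\begin{proof}
The first bound follows from Proposition \ref{prop:I}. The difference $t_j-t_{j-1}$ has degree at most $2^{j+1}$ and uniform norm $\lesssim2^{-j\sigma}$, so $\|t_j-t_{j-1}\|_{(k)}\lesssim2^{j(k-\sigma)}$ for $k=1,2$. Likewise $\|t_0\|_{(2)}\lesssim1$. Sum these bounds, using $\sigma>1$ and $\sigma\ne2$. The last claims follow by letting $j\to\infty$.
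\end{proof}

\section{Proofs from Section \ref{sec:smooth}}\label{app:smooth}

Fix a $C^\infty$ function $\chi\ge0$ with compact support in $(-1,1)^{d_S}$ and $\sum_{j\in\mathbb Z^{d_S}}\chi(\cdot-j)=1$.

\begin{lem}[Envelopes of paraboloids]\label{lem:para}
Let $\ell\ge1$ be an integer. Let $g$ be a smooth periodic function on $\Zs$ with $\|g\|_{(1)}\le1$, whose Hessian in $s$ has operator norm at most $\ell$. There is a continuous function $U$, depending only on $g$ and $\ell$, with
\[
\|Mg-U\|_\infty\lesssim\ell^{-1-2d_A/d_S},\qquad\|P_hU\|_{(\beta)}\lesssim C\ell^{\nu}.
\]
\end{lem}
\begin{proof}
Write $r=1/\ell$ and $V=Mg$. Then $\|V\|_{(1)}\le1$.

\textbf{Part I: Supporting paraboloids.} For each $x\in\R^{d_S}$ choose, periodically in $x$, a maximizer $a(x)$ of $g(x,\cdot)$. Let $q(x)=\nabla_sg(x,a(x))$. Taylor's theorem gives, for all $x,s$,
\[
V(s)\ge g(s,a(x))\ge L_x(s):=V(x)+q(x)\cdot(s-x)-\frac{|s-x|^2}{2r}.
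\]
Set $\Phi(x)=q(x)+2x/r$. Then
\[
\big[V(s)-L_x(s)\big]+\big[V(x)-L_s(x)\big]=(\Phi(x)-\Phi(s))\cdot(x-s)-\frac{|x-s|^2}{r}.
\]
Both brackets are nonnegative. It follows that $|x-s|\le r|\Phi(x)-\Phi(s)|$, and then that
\begin{equation}\label{eq:minty}
0\le V(s)-L_x(s)\le r\,|\Phi(x)-\Phi(s)|^2 .
\end{equation}

\textbf{Part II: Few paraboloids per cell.} For $u\in r\mathbb Z^{d_S}$, let $K_u=u+[-r,r]^{d_S}$. All choices below are made periodically in $u$. The set $\Phi(K_u)$ lies in a cube of side $6$. Divide this cube into $J^{d_S}$ equal subcubes, where $J=\lfloor\ell^{d_A/d_S}\rfloor$. For each subcube that meets $\Phi(K_u)$, choose a point of $K_u$ that is mapped into it. The chosen points form a set $X_u$ with $|X_u|\le\ell^{d_A}$. By \eqref{eq:minty}, the function $V_u:=\max_{x\in X_u}L_x$ satisfies $0\le V-V_u\le36d_Sr/J^2$ on $K_u$. Define
\[
U:=\sum_u\chi_uV_u,\qquad\chi_u(s):=\chi((s-u)/r).
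\]
The $\chi_u$ form a partition of unity, so the first claim holds.

\textbf{Part III: Storing the paraboloids in the actions.} There is a constant $c$ with $|L_x(s)-V(u)|\le cr$ for all $x,s\in K_u$. Put $b_u=V(u)-cr$. On $K_u$, the function $L_x-b_u$ is nonnegative, and its derivatives of order $j\ge0$ are $\lesssim r^{1-j}$.

Divide $\As$ into $\ell^{d_A}$ cubes of side $2r$. For each $u$, assign distinct cubes to the points $x\in X_u$, and let $\psi_{u,x}$ be the bump on the cube assigned to $x$. Define
\[
f_u(s,a):=\chi_u(s)\sum_{x\in X_u}\big(L_x(s)-b_u\big)\psi_{u,x}(a).
\]
The bumps have disjoint supports and maximum $1$, and their coefficients are nonnegative. Hence $Mf_u=\chi_u(V_u-b_u)$. By the product rule, the derivatives of $f_u$ of order $j\le\beta$ are $\lesssim r^{1-j}$.

For $e\in\{0,1\}^{d_S}$, let $f^e$ be the sum of the $f_u$ with $u/r\equiv e\pmod2$. This function is periodic, and its summands have disjoint supports in $s$. Therefore $\|f^e\|_{(\beta)}\lesssim r^{-\nu}$, and $Mf^e$ is the sum of the corresponding $Mf_u$.

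Finally, let $f^\circ(s,a)=\sum_u\chi_u(s)b_u$, so that $\|f^\circ\|_\infty\lesssim1$. For $1\le|\alpha|\le\beta$ we have $\sum_uD^\alpha\chi_u=0$, and hence
\[
|D^\alpha f^\circ(s,a)|=\Big|\sum_uD^\alpha\chi_u(s)\,\big(b_u-V(s)\big)\Big|\lesssim r^{1-|\alpha|}.
\]
Thus $U=Mf^\circ+\sum_eMf^e$, where each of the $2^{d_S}+1$ functions has $\|\cdot\|_{(\beta)}\lesssim\ell^\nu$. Linearity of $P_h$ and \eqref{eq:hom} give the second claim.
\end{proof}

\begin{lem}[Ridge functions]\label{lem:ridge}
Let $u(s)=\phi(v\cdot s)$ be periodic, with $|v|=1$ and $\phi\in C^2(\R)$. With $Y=2\sqrt{d_S}$,
\[
\|P_hu\|_{(\beta)}\lesssim C\Big(\|\phi\|_\infty+\|\phi'\|_\infty+\int_{-Y}^Y|\phi''|\Big).
\]
\end{lem}
\begin{proof}
The function $u$ is the sum, over $e\in\{0,1\}^{d_S}$, of the periodizations of $\chi(s-e)u(s)$. On the support of $\chi(\cdot-e)$ we have $|v\cdot s|\le Y$, so
\[
u(s)=\phi(-Y)+\phi'(-Y)(v\cdot s+Y)+\int_{-Y}^Y\phi''(y)\,(v\cdot s-y)_+\,dy .
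\]
Multiply by $\chi(s-e)$ and periodize. The first two terms become smooth functions of $s$ alone. They are unchanged by $M$, so \eqref{eq:hom} applies to them. For the integrand,
\[
\chi(s-e)(v\cdot s-y)_+=\max_a\ \chi(s-e)(v\cdot s-y)\cos^2(\pi a_1/2).
\]
The periodization of the function being maximized has $\|\cdot\|_{(\beta)}\lesssim1$, uniformly in $|y|\le Y$. Apply \eqref{eq:hom} to each term of a Riemann sum for the integral, and pass to the uniform limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
By positive homogeneity, assume $[f]_\sigma=1$. There is one construction for each possible value of $\gamma$.

\emph{Case $d_S\ge2$ and $\gamma=\nu t$, where $t=d_S/(d_S+2d_A)$.} Note that $t=2/\sigma-1$. Choose $j$ with $A^{-1/\sigma}\le2^j<2A^{-1/\sigma}$, and let $g=I_{2^j}f$. Lemma \ref{lem:inverse} gives $\|f-g\|_\infty\lesssim A$, $\|g\|_{(1)}\lesssim1$ and $\|g\|_{(2)}\lesssim A^{-t}$. For a suitable constant $c$, apply Lemma \ref{lem:para} to $g/c$ with $\ell=\lceil A^{-t}\rceil$, and multiply the result by $c$. The claims follow from $\ell^{-1-2d_A/d_S}=\ell^{-1/t}\le A$ and $\ell^\nu\lesssim A^{-\nu t}$.

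In the other two cases, let $V=Mf$ and $N=\lceil1/A\rceil$. Let $U=U_A[f]$ be the convolution of $V$ with $\prod_{i\le d_S}D_N(s_i)$, for the uniform probability measure on the torus. This convolution reproduces $\mathbb T_N$, and its kernel has $L^1$ norm at most $3^{d_S}$. By Lemma \ref{lem:inverse}, $\|V\|_{(1)}\lesssim1$. Hence $\|V-U\|_\infty\lesssim E_N(V)\lesssim A$ and $\|U\|_{(1)}\lesssim1$.

\emph{Case $d_S\ge2$ and $\gamma=1+d_S/2$.} Let $\mathsf v_k$ be the Fourier coefficients of $V$. Lemma \ref{lem:ridge} gives a bound $\lesssim C(1+|k|^2)$ for each of $\cos(\pi k\cdot s)$ and $\sin(\pi k\cdot s)$. By Cauchy--Schwarz and Parseval's identity,
\[
\|P_hU\|_{(\beta)}\lesssim C\sum_{\|k\|_\infty<2N}(1+|k|^2)|\mathsf v_k|\lesssim CN^{1+d_S/2}\Big(\sum_k(1+|k|^2)|\mathsf v_k|^2\Big)^{1/2}\lesssim CA^{-\gamma}.
\]

\emph{Case $d_S=1$.} Now $\|f\|_{(2)}\le c$, so $V(s)+cs^2/2$ is a maximum of convex functions. Thus $V''+c$ is a nonnegative measure. Since $V''$ has mass zero on the circle, its total variation is $\lesssim1$. Convolving gives $\int_{-2}^2|U''|\lesssim1$. Lemma \ref{lem:ridge} with $\phi=U$ yields $\|P_hU\|_{(\beta)}\lesssim C$.
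\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inv}]
Theorem \ref{thm:smooth} and Jackson's inequality give
\[
E_N(P_hMf)\lesssim\big(A+CA^{-\gamma}N^{-\beta}\big)[f]_\sigma .
\]
The choice $A=N^{-\beta/(1+\gamma)}=N^{-\sigma/\theta}$ yields $E_N(P_hMf)\lesssim C[f]_\sigma N^{-\sigma/\theta}$. We also have $E_N(P_hMf)\le\|P_hMf\|_\infty\le\|f\|_\infty\le[f]_\sigma$. Taking the geometric mean of the two bounds on $E_N$, with weights $\theta$ and $1-\theta$, proves \eqref{eq:sub}.

Since $\sigma\le\beta$, we have $[R_h]_\sigma\lesssim C$. For $f$ as in the statement, it follows that
\[
[\T_hf]_\sigma\lesssim C+C(H/B)^{1-\theta}B\le2c_0^{\theta-1}B .
\]
The hidden constant does not depend on $c_0$, so $[\T_hf]_\sigma\le B/2$ for large $c_0$. Backward induction gives $[Q_h^*]_\sigma\le B$, and Lemma \ref{lem:inverse} bounds the Lipschitz constant.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

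Let $B$ be as in Corollary \ref{cor:inv}. A constant $c_1\ge1$ is fixed in Part II, and $c_0$ is fixed afterwards in Part III. No hidden constant in Parts I--III depends on $c_0$. The parameters are chosen as follows.
\begin{itemize}
\item $K$ is the least nonnegative integer with $\bar\eta:=c_1(K+1)B2^{-K}\le\eps/(4H)$.
\item $\tau:=4^{k_0}$ is the largest power of $4$ not exceeding $\min\{H,\eps^{-\omega}\}$.
\item $\iota=\lceil\log(2H(K+1)(3N_K)^d/\delta)\rceil$.
\end{itemize}
Then $2^K\ge B/\eps$, so $\tau\le2^{K\omega}$. This gives $k_0\le K$ and
\begin{equation}\label{eq:tau}
\tau\le2^{K(1-\theta)/2},\qquad\tau^2\le2^{K/\beta}\le N_{k_0}.
\end{equation}
Write $\eta=B2^{-K}$, $\widehat V_h=M\widehat Q_h$, and
\[
e_h=|\widehat Q_h-\T_h\widehat Q_{h+1}|,\qquad v_h=P_h(\widehat V_{h+1}^2)-(P_h\widehat V_{h+1})^2 .
\]

Given the samples of later stages, the functions $W_k$ of stage $h$ are fixed. By Bernstein's concentration inequality and a union bound, with probability at least $1-\delta$, for all $h$, $k$ and $x\in G_{N_k}$,
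\begin{equation}\label{eq:bern}
|y_k(x)-P_hW_k(x)|\le2^{k-K}\sqrt{2\operatorname{Var}_{p_h(\cdot|x)}(W_k)}+2\cdot4^{k-K}\|W_k\|_\infty .
\end{equation}
On this event we prove by backward induction that
\begin{equation}\label{eq:ind}
[\widehat Q_h]_\sigma\le B,\qquad\|\widehat Q_h\|_\infty\le2(H+1-h).
\end{equation}
This holds for $h=H+1$. Assume that it holds at $h+1$.

\textbf{Part I: The variance is Lipschitz.} Let $f=\widehat Q_{h+1}+2H$. Then $0\le f\le4H$ and $[f]_\sigma\le B$. Since $f\ge0$, we have $(Mf)^2=M(f^2)$, and therefore
\[
v_h=P_hM(f^2)-(P_hMf)^2 .
\]
Squaring a best approximation of $f$ gives $E_{2N}(f^2)\le3\|f\|_\infty E_N(f)$. Since $E_N$ is nonincreasing in $N$ and $\|f^2\|_\infty\le16H^2$, it follows that $[f^2]_\sigma\lesssim HB$. Inequality \eqref{eq:sub} implies $[P_hMg]_\sigma\lesssim C[g]_\sigma$ for every $g$. With Lemma \ref{lem:inverse}, we obtain
\begin{equation}\label{eq:varlip}
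\|v_h\|_{(1)}\lesssim CHB\le B^2 .
\end{equation}

\textbf{Part II: Bounding the Bellman error.} Since $\sum_kW_k=U_K$,
\begin{align*}
\widehat Q_h-\T_h\widehat Q_{h+1}={}&(I_{N_{k_0}}R_h-R_h)+P_h(U_K-\widehat V_{h+1})+\sum_k(I_{N_k}P_hW_k-P_hW_k)\\
&+\sum_kI_{N_k}(y_k-P_hW_k).
\end{align*}
Theorem \ref{thm:smooth} gives $\|U_k-\widehat V_{h+1}\|_\infty\lesssim B2^{-k}$ and $\|P_hW_k\|_{(\beta)}\lesssim CB2^{k\gamma}$. Moreover, $N_k^\beta\ge C2^{K+k\gamma}$. By Proposition \ref{prop:I} and Jackson's inequality, each of the at most $K+3$ terms on the first line is $\lesssim\eta$ in absolute value.

We turn to the second line. For $k>k_0$ we have $\|W_k\|_\infty\lesssim B2^{-k}$. The right side of \eqref{eq:bern} is then $\lesssim\eta$, and so is $\|I_{N_k}(y_k-P_hW_k)\|_\infty$.

For $k=k_0$ we have $\|W_{k_0}\|_\infty\lesssim B$, and the standard deviation of $W_{k_0}$ under $p_h(\cdot|x)$ is $\lesssim\sqrt{v_h(x)}+B2^{-k_0}$. Using $\tau\le2^K$ and $\sqrt y\le1+y$,
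\[
|y_{k_0}(x)-P_hW_{k_0}(x)|\lesssim\eta\Big(1+\frac{\sqrt{\tau v_h(x)}}B+\tau2^{-K}\Big)\lesssim\eta\Big(1+\frac{\tau v_h(x)}{B^2}\Big).
\]
Multiply by $|w_x(z)|$ and sum over $x$. By \eqref{eq:varlip} and Proposition \ref{prop:I}, the result is
\[
\lesssim\eta\Big(1+\frac{\tau v_h(z)}{B^2}+\tau N_{k_0}^{-1/2}\Big),
\]
and the last term in the parentheses is at most $1$ by \eqref{eq:tau}. Adding all contributions, we can fix $c_1$ so that
\begin{equation}\label{eq:bell}
e_h(z)\le\bar\eta\Big(1+\frac{\tau v_h(z)}{B^2}\Big)\qquad\text{for all }z\in\Zs .
\end{equation}

\textbf{Part III: Closing the induction.} Since $v_h\le4H^2\le B^2$, we have $\|e_h\|_\infty\le2\tau\bar\eta\le1$. Hence $\|\widehat Q_h\|_\infty\le\|\widehat Q_{h+1}\|_\infty+2$. Next, $\widehat Q_h\in\mathbb T_{2N_K}$, so $E_N(\widehat Q_h)=0$ for $N\ge2N_K$. Therefore
\[
[\widehat Q_h]_\sigma\le[\T_h\widehat Q_{h+1}]_\sigma+(2N_K)^\sigma\|e_h\|_\infty .
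\]
The first term is at most $B/2$ by Corollary \ref{cor:inv}. For the second, use $N_K^\sigma\lesssim C2^{K\theta}$, then \eqref{eq:tau}, and finally $2^K\ge c_0C^{4/(1-\theta)}$:
\[
(2N_K)^\sigma\|e_h\|_\infty\lesssim CB(K+1)2^{-K(1-\theta)/2}\lesssim CB\,2^{-K(1-\theta)/4}\le c_0^{-(1-\theta)/4}B .
\]
For large $c_0$ this term is also at most $B/2$. Thus \eqref{eq:ind} and \eqref{eq:bell} hold at every stage.

\textbf{Part IV: From the Bellman error to the policy.} We use the total variance argument of Azar et al.\ \cite{azar}. Run any policy $\pi$ from any initial state, write $z_h=(s_h,a_h)$, and let
\[
\Delta_h=\widehat V_h(s_h)-P_h\widehat V_{h+1}(z_h).
\]
Then $\Delta_h\ge R_h(z_h)-e_h(z_h)\ge-1$, and $\E_\pi\sum_h\Delta_h=\widehat V_1(s_1)\le2H$. Hence $\E_\pi\sum_h|\Delta_h|\le4H$. Since $\widehat V_{H+1}=0$, shifting the index gives
\[
\E_\pi\sum_hv_h(z_h)\le\E_\pi\sum_h\Big(\widehat V_h(s_h)^2-\big(P_h\widehat V_{h+1}(z_h)\big)^2\Big)\le4H\,\E_\pi\sum_h|\Delta_h|\le16H^2\le B^2 .
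\]
By \eqref{eq:bell}, $\E_\pi\sum_he_h(z_h)\le\bar\eta(H+\tau)\le\eps/2$. Lemma \ref{lem:greedy} now shows that $\widehat\pi$ is $\eps$-optimal.

\textbf{Part V: Counting the samples.} The number of queries is
\[
n=H\sum_{k=k_0}^K(3N_k)^dm_k\lesssim H\iota\,C^{d/\beta}\,2^{K(2+d/\beta)}\sum_{k=k_0}^K2^{k(\kappa-2)} .
\]
By minimality of $K$, we have $2^K<8c_1KHB/\eps$, so $2^K=\bigot(H^2/\eps)$. If $\kappa>2$, the last sum is at most $(K+1)2^{K(\kappa-2)}$. If $\kappa\le2$, it is at most $(K+1)\tau^{\kappa/2-1}\le K+1$. This proves the first bound. When $\eps\le H^{-1/\omega}$ we have $\tau>H/4$, which proves the second. \qed

\section{Proofs from Section \ref{sec:tight}}\label{app:tight}

Write $\mu(u)=\int u\,d\mu$. For two distributions $\mu^+,\mu^-$ on $\Ss$, define their \emph{discrepancy} as
\[
\sup\big\{|\mu^+(Mf)-\mu^-(Mf)|:\ \|f\|_{(\beta)}\le1\big\}.
\]
It is at most $2$. All our instances have transitions of the form
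\begin{equation}\label{eq:mix}
p_h(\cdot|z)=\phi(z)\mu^++(1-\phi(z))\mu^-,
\end{equation}
where $\phi:\Zs\to[0,1]$ is smooth and periodic. Then $P_hMf=\mu^-(Mf)+\phi\cdot(\mu^+-\mu^-)(Mf)$. Suppose that the discrepancy is at most $\rho$, and that the derivatives of $\phi$ of orders $1,\dots,\beta$ are bounded by $L$. The stage then satisfies Assumption \ref{ass} provided that
\begin{equation}\label{eq:check}
\|R_h\|_{(\beta)}\le C\qquad\text{and}\qquad\rho L\le C .
\end{equation}
When $p_H$ is not specified, it is a fixed distribution. By data processing, the KL divergence between mixtures \eqref{eq:mix} with weights $\phi$ and $\phi'$ is at most $(\phi-\phi')^2/(\phi'(1-\phi'))$.

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We combine the survival chain used in tabular lower bounds \cite{azar} with one hidden action for each stage and each cell of states.

Let $S_0=[-\frac12,\frac12]^{d_S}$ and $s^\dagger=(1,\dots,1)$. Fix a smooth periodic function $\varphi:\Ss\to[0,1]$ that equals $1$ on $S_0$ and $0$ at $s^\dagger$. Let $\Delta=c_2\eps/H^2$, with $c_2$ chosen below, and let $\ell=\lfloor\Delta^{-1/\beta}\rfloor$. For small $\eps_0$, we have $\Delta\le1/(2H)$ and $\ell\ge8$. Divide $S_0$ into $\ell^{d_S}$ cubes with bumps $\psi_i$, and $\As$ into $\ell^{d_A}$ cubes with bumps $\psi'_j$. Draw indices $j(h,i)$ independently and uniformly. Set $R_h=\varphi$, and use \eqref{eq:mix} with $\mu^+$ uniform on $S_0$, $\mu^-=\delta_{s^\dagger}$ and
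\[
\phi_h(s,a)=\varphi(s)\Big(1-\frac1H+\Delta\sum_i\psi_i(s)\psi'_{j(h,i)}(a)\Big).
\]
Since $\Delta\ell^\beta\le1$, condition \eqref{eq:check} holds for large $C_0$.

Start from $\mu^+$. Under any policy, $s_h\in S_0$ with probability at least $(1-1/H)^H\ge1/4$, and on this event $s_h$ is uniform on $S_0$. Also $V^*_{h+1}(s^\dagger)=0$, and $\mu^+(V^*_{h+1})\ge H/8$ for $h\le H/2$. For $s$ in cube $i$,
\[
V_h^*(s)-Q_h^*(s,a)=\Delta\,\mu^+(V_{h+1}^*)\,\psi_i(s)\big(1-\psi'_{j(h,i)}(a)\big).
\]
Let $X_{h,i,j}$ be the probability that $\widehat\pi_h$ plays in action cube $j$ when $s$ has density proportional to $\psi_i$. Let $\bar X$ be the average of $X_{h,i,j(h,i)}$ over the $I=\lfloor H/2\rfloor\ell^{d_S}$ pairs $(h,i)$ with $h\le H/2$. Then
\[
\mu^+(V_1^*-V_1^{\widehat\pi})=\E_{\widehat\pi}\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)\ge c_3\Delta H^2(1-\bar X),
\]
where $c_3>0$ does not depend on $c_2$. Take $c_2=4/c_3$. An $\eps$-optimal policy has $\bar X\ge3/4$, so a successful algorithm has $\E\bar X\ge9/16$.

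Suppose the algorithm makes at most $n$ queries, and let $T=8n/I$. At most $I/8$ pairs receive more than $T$ queries. Fix a pair $(h,i)$ and condition on the indices of all other pairs. Halt the algorithm, setting all $X_{h,i,j}$ to zero, if it is about to exceed $T$ queries in this pair. Apply Lemma \ref{lem:needle} to the halted algorithm, with the reference model having no bump in this pair. The divergence per query is at most $4H\Delta^2$, and $\sum_jX_{h,i,j}\le1$. Averaging over the pairs gives
\[
\frac9{16}\le\frac18+\ell^{-d_A}+\sqrt{2TH\Delta^2\ell^{-d_A}} .
\]
Hence $T\gtrsim\ell^{d_A}/(H\Delta^2)$, and $n\gtrsim\ell^d/\Delta^2\gtrsim(H^2/\eps)^{2+d/\beta}$.
\end{proof}

For the other two lower bounds, we construct a pair of distributions that has small discrepancy and is nevertheless separated by $V_2^*$.

\begin{lem}\label{lem:red}
Fix stages $2,\dots,H$ satisfying Assumption \ref{ass}. Suppose that $\mu^\pm$ have discrepancy at most $\rho\in(0,2]$, and that $(\mu^+-\mu^-)(V_2^*)=G>0$. There is a constant $c_4\in(0,1)$ such that $n^*\gtrsim\rho^{-d/\beta}(G/\eps)^{2+d/\beta}$ whenever $\eps\le c_4G$.
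\end{lem}
\begin{proof}
Let $\Delta=4\eps/G$ and $\ell=\lfloor(\rho\Delta)^{-1/\beta}\rfloor$. For small $c_4$, we have $\Delta\le1/4$ and $\ell\ge4$. Divide $\Zs$ into $J=\ell^d$ cubes with bumps $\psi_j$, and put $\psi_0=0$. Model $j$ has $R_1=0$ and the transition \eqref{eq:mix} with $\phi=\frac12+\Delta\psi_j$ at stage $1$. It satisfies \eqref{eq:check} for large $C_0$, and its $Q_1^*$ equals a constant plus $4\eps\psi_j$.

Let $X_j$ be the probability that $\widehat\pi_1$, at the state of the center of cube $j$, plays in the action projection of that cube. In model $j$, $\eps$-optimality forces $X_j\ge3/4$, so $\E_jX_j\ge9/16$. On the other hand, $J^{-1}\sum_jX_j\le\ell^{-d_A}\le1/4$ always. The divergence per query is at most $6\Delta^2$. Lemma \ref{lem:needle} gives $n^*\gtrsim J/\Delta^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $\mathbf e$ be the first coordinate vector of $\Ss$, and work modulo $2$. For an integer $\lambda\ge1$, let $\mu_\lambda^+$ be uniform on the even multiples of $\mathbf e/\lambda$, and $\mu_\lambda^-$ uniform on the odd multiples. Translation by $\pm\mathbf e/\lambda$ exchanges the two distributions.

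Their discrepancy is at most $\lambda^{-\beta}$. For $\beta=1$, this holds because $Mf$ is Lipschitz. For $\beta=2$ and $\|f\|_{(2)}\le1$, evaluating $f$ at an action that is optimal for $s$ gives
\[
Mf(s)\le\tfrac12Mf(s+\mathbf e/\lambda)+\tfrac12Mf(s-\mathbf e/\lambda)+\tfrac12\lambda^{-2}.
\]
Integrating against $\mu_\lambda^+$ and against $\mu_\lambda^-$ gives the bound in both directions.

Let $q=\lfloor C^{1/\beta}/\pi\rfloor$, $\lambda_h=q^{H-h}$ and $\phi_h(s)=\frac12(1+\cos(\pi\lambda_h\,\mathbf e\cdot s))$. Set $R_H=\phi_H$. For $2\le h<H$, set $R_h=0$ and use \eqref{eq:mix} with $\phi_h$ and $\mu^\pm_{\lambda_{h+1}}$. Condition \eqref{eq:check} holds, because $\|R_H\|_{(\beta)}\le\pi^\beta$ and $\rho L\le(\pi q)^\beta\le C$.

The function $\phi_h$ equals $1$ on the support of $\mu^+_{\lambda_h}$ and $0$ on that of $\mu^-_{\lambda_h}$. Backward induction therefore gives $V_h^*=\phi_h$. Lemma \ref{lem:red}, with $G=1$ and $\rho=\lambda_2^{-\beta}$, yields $n^*\gtrsim q^{d(H-2)}\eps^{-2-d/\beta}$. Finally, $q^\beta\ge C/(2\pi)^\beta\ge C/40$.
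\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
The construction uses states near which the optimal action changes quickly. Write $s=(x_0,x,y)\in\R\times\R^{d_A}\times\R^{d_S-d_A-1}$, and let $D=d_S-1$, so that $D>2\beta$. For an even integer $\lambda\ge2$, let $\Gamma_\lambda$ be the set of centers of the $\lambda^D$ cubes of side $1/\lambda$ that tile $[-\frac12,\frac12]^D$. To $u=(b,y)\in\Gamma_\lambda$, with $b\in\R^{d_A}$, associate the state
\[
s_u=(1/\lambda,\ b/\lambda,\ y).
\]
Given signs $\xi_u\in\{\pm1\}$ with $\xi_{-u}=-\xi_u$, let $\mu_\lambda^\pm$ be uniform on $\{s_u:\xi_u=\pm1\}$.

\textbf{Part I: Some choice of signs has discrepancy $\lesssim\lambda^{-\beta}$.} Let $\|f\|_{(\beta)}\le1$, and expand $f$ in $\bar x=(x_0,x)$ around $0$. For $\|\bar x\|_\infty\le1/\lambda$,
\[
\Big|f(\bar x,y,a)-\sum_{|\alpha|<\beta}\frac{\bar x^\alpha}{\alpha!}f_\alpha(y,a)\Big|\lesssim\lambda^{-\beta},\qquad\|f_\alpha\|_{(\beta-|\alpha|)}\le1 .
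\]
Each $f_\alpha$ is a function of $D$ variables. By the Kolmogorov--Tikhomirov theorem \cite{kt}, the unit ball of $\mathcal C^{k-1,1}([-1,1]^D)$ has a uniform $r$-cover of log-cardinality $\lesssim r^{-D/k}$.

Fix $\eta\in[\lambda^{-\beta},1]$, and cover each $f_\alpha$ at accuracy $\eta^{1-|\alpha|/\beta}$. Each cover has log-cardinality $\lesssim\eta^{-D/\beta}$ and causes an error of at most $\lambda^{-|\alpha|}\eta^{1-|\alpha|/\beta}\le\eta$ in the expansion. The operator $M$ is nonexpansive. Hence the vectors $\big(Mf(s_u)-Mf(s_{-u})\big)$, indexed by one point $u$ from each pair $\{u,-u\}$, have a uniform cover of radius $\lesssim\eta$ and log-cardinality $\lesssim\eta^{-D/\beta}$.

Draw the signs of the $\lambda^D/2$ pairs independently and uniformly. The quantity $(\mu_\lambda^+-\mu_\lambda^-)(Mf)$ is the average over pairs of $\xi_u(Mf(s_u)-Mf(s_{-u}))$. By Lemma \ref{lem:dudley} and $D>2\beta$, the expected discrepancy is
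\[
\lesssim\lambda^{-\beta}+\lambda^{-D/2}\int_{\lambda^{-\beta}}^\infty\eta^{-D/(2\beta)}\,d\eta\lesssim\lambda^{-\beta}.
\]
For each $\lambda$, fix signs that achieve this bound.

\textbf{Part II: The MDP.} Let $\Lambda$ be the largest power of $2$ for which $G:=1/(192d_A\Lambda^3)$ satisfies $\eps\le c_4G$. For small $\eps_0$, we have $\Lambda\ge2$ and $\eps^{-1/3}\lesssim\Lambda\le\eps^{-1/3}\le2^{H-1}$. Set $\lambda_h=\min\{2^{H-h+1},\Lambda\}$, so that $\lambda_H=2$ and $\lambda_2=\Lambda$.

Fix a smooth function $\psi:\R^D\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^D$ and is supported in $(-\frac12,\frac12)^D$. Define
\[
g(s,a)=\frac{x\cdot a-x_0|a|^2/2}{6d_A},\qquad
\phi_h(s,a)=\sum_{u\in\Gamma_{\lambda_h}:\ \xi_u=1}\psi\big(\lambda_h((a,y)-u)\big).
\]
To make these functions periodic, we first apply to every coordinate a fixed smooth periodic map $\zeta:\R\to[-1,1]$ that is the identity on $[-\frac12,\frac12]$. Then $|g|\le1/4$, $0\le\phi_h\le1$ and $\|\phi_h\|_{(\beta)}\lesssim\lambda_h^\beta$.

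Set $R_H=\frac12+g+G\phi_H$. For $2\le h<H$, set $R_h=\frac12+g$ and use \eqref{eq:mix} with $\phi_h$ and $\mu^\pm_{\lambda_{h+1}}$. The rewards lie in $[0,1]$ and have norm $\lesssim1$. By Part I, $\rho L\lesssim(\lambda_h/\lambda_{h+1})^\beta\le2^\beta$. Thus \eqref{eq:check} holds for large $C_0$.

\textbf{Part III: The gap $G$ is preserved.} We claim that $Q_h^*=o_h+g+G\phi_h$ for $2\le h\le H$, with constants $o_h$. This holds for $h=H$. Assume it at stage $h$, and let $u=(b,y)\in\Gamma_{\lambda_h}$. Then
\[
g(s_u,a)=\frac{|b|^2-|\zeta(a)-b|^2}{12d_A\lambda_h}.
\]
If $\|\zeta(a)-b\|_\infty\le1/(4\lambda_h)$, then $\phi_h(s_u,a)=\mathbf 1\{\xi_u=1\}$. Any other action loses at least $1/(192d_A\lambda_h^3)\ge G$ in $g$ relative to $a=b$, and gains at most $G$ in $G\phi_h$. Hence $a=b$ is optimal, and
\[
V_h^*(s_u)=o_h+\frac{|b|^2}{12d_A\lambda_h}+G\,\mathbf 1\{\xi_u=1\}.
\]
The map $u\mapsto-u$ exchanges the two sign classes and preserves $|b|$. Therefore $(\mu^+_{\lambda_h}-\mu^-_{\lambda_h})(V_h^*)=G$, which gives the claim at stage $h-1$ when $h>2$. At $h=2$, Lemma \ref{lem:red} with $\rho\lesssim\Lambda^{-\beta}$ yields $n^*\gtrsim\Lambda^d\gtrsim\eps^{-d/3}$.
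\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Let $L_{H+1}=0$ and $L_h=C(L_{h+1}+1)$, so that $L_h\le HC^H$. The sets
\[
\mathcal F_h=\{f:\ \|f\|_{(\beta)}\le L_h,\ 0\le f\le H+1-h\}
\]
are compact, and $\T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. Given $\widehat Q_{h+1}\in\mathcal F_{h+1}$, estimate $\T_h\widehat Q_{h+1}$ by sample means on $G_N$ and apply $I_N$. Take $N$ of order $(H^2C^H/\eps)^{1/\beta}$, and a number of samples per point of order $H^4\eps^{-2}\log(2H(3N)^d/\delta)$. By Proposition \ref{prop:I} and the inequalities of Jackson and Hoeffding, with probability $1-\delta$ the uniform error is at most $\eps/(4H)$ at every stage.

Let $\widehat Q_h$ be a point of $\mathcal F_h$ nearest to this estimate in the uniform norm. Since $\T_h\widehat Q_{h+1}\in\mathcal F_h$, we obtain $\|\widehat Q_h-\T_h\widehat Q_{h+1}\|_\infty\le\eps/(2H)$. Lemma \ref{lem:greedy} completes the proof.
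\end{proof}

\section{Auxiliary Results}

The three results below are standard.

\begin{lem}\label{lem:greedy}
Let $\widehat Q_1,\dots,\widehat Q_H$ be continuous, $\widehat Q_{H+1}=0$ and $e_h=|\widehat Q_h-\T_h\widehat Q_{h+1}|$. If $\widehat\pi$ is greedy for $\widehat Q$, then for every policy $\pi$ and initial state $s$,
\[
V_1^\pi(s)-V_1^{\widehat\pi}(s)\le\E_\pi\sum_he_h(z_h)+\E_{\widehat\pi}\sum_he_h(z_h).
\]
\end{lem}
\begin{proof}
Let $\widehat V_h=M\widehat Q_h$. Under $\pi$, we have $\widehat V_h(s_h)\ge(R_h+P_h\widehat V_{h+1}-e_h)(z_h)$. Under $\widehat\pi$, we have $\widehat V_h(s_h)\le(R_h+P_h\widehat V_{h+1}+e_h)(z_h)$. Take expectations, telescope each inequality over $h$, and subtract.
\end{proof}

The next lemma is the change-of-measure argument of Auer et al.\ \cite{auer}.

\begin{lem}\label{lem:needle}
Consider models $0,1,\dots,J$ with the same rewards, and disjoint sets of queries $Z_1,\dots,Z_J$. Suppose that model $j$ agrees with model $0$ outside $Z_j$, and that their transition laws satisfy $\mathrm{KL}(p^0\|p^j)\le\alpha$ on $Z_j$. Suppose that an algorithm makes at most $T$ queries in $\bigcup_jZ_j$ and outputs $X_1,\dots,X_J\in[0,1]$. Then
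\[
\frac1J\sum_j\E_jX_j\le\frac1J\sum_j\E_0X_j+\sqrt{\frac{\alpha T}{2J}} .
\]
\end{lem}
\begin{proof}
Let $T_j$ be the number of queries in $Z_j$. The chain rule for KL divergence and Pinsker's inequality give $\E_jX_j-\E_0X_j\le\sqrt{\alpha\,\E_0T_j/2}$. Average over $j$, and use Jensen's inequality with $\sum_jT_j\le T$.
\end{proof}

\begin{lem}[Dudley's entropy bound; see {\cite[Chapter 5]{wain}}]\label{lem:dudley}
Let $\mathcal V\subseteq[-2,2]^m$ have covering numbers $\mathcal N(\eta)$ in the maximum norm, and let $\xi_1,\dots,\xi_m$ be independent uniform signs. For every $\eta_0>0$,
\[
\E\sup_{v\in\mathcal V}\Big|\frac1m\sum_i\xi_iv_i\Big|\lesssim\eta_0+\frac1{\sqrt m}\int_{\min\{\eta_0,2\}}^2\sqrt{\log(2\mathcal N(\eta))}\,d\eta .
\]
\end{lem}

\end{document}
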